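\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\serie}[1]{\{#1_{n}\}_n}
\newcommand{\GLT}{\sim_{GLT}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}

\title{Toeplitz plus Diagonal Sequences:\\ a Sharp Converse to the Addition of Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real diagonal sequence $\serie D$ with spectral symbol $a$ can be permuted into a Generalized Locally Toeplitz (GLT) sequence with symbol $a$. We ask when this can be done while preserving a Hermitian GLT sequence $\serie T$ with symbol $f(\theta)$, such as a Toeplitz sequence. If $a\in L^p$ and $f\in L^q$, with $p,q\ge1$ and $p+q\ge3$, we prove that it can be done exactly when $\{D_n+T_n\}_n$ has spectral symbol $a(x)+f(\theta)$. For every other pair of exponents we give a counterexample. If $f$ is bounded and not constant, and the distribution of $a$ has a unimodal density, the equivalence fails precisely when this density dominates a positive multiple of the Cauchy density. The proofs rest on two commutation theorems for general Hermitian sequences, under a moment condition or a tail condition.
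\end{abstract}

\section{Introduction}

Given a Hermitian matrix $A$ of size $n$, let $\mu_A=\frac1n\sum_i\delta_{\lambda_i(A)}$. Given a real measurable function $k$ on a set of finite positive measure, let $\mu_k$ be its distribution with respect to the normalized Lebesgue measure. A Hermitian sequence $\serie A$, with $A_n$ of size $n$, has \textit{spectral symbol} $k$ if $\mu_{A_n}\to\mu_k$ weakly, and then we write
\[
\serie A\sim_\lambda k.
\]
Spectral symbols do not add, in general. The theory of \textit{Generalized Locally Toeplitz} (GLT) sequences \cite{GS,Tilli} provides an algebra of sequences on which they do. Each member has a distinguished symbol on $[0,1]\times[-\pi,\pi]$, denoted by $\serie A\GLT\kappa(x,\theta)$. The basic example, which goes back to Kac, Murdock and Szeg\H o \cite{KMS}, is the sum of a real diagonal sequence $\serie D\GLT a(x)$ and a Hermitian Toeplitz sequence $\serie T\GLT f(\theta)$. It satisfies
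\begin{equation}\label{sum}
\{D_n+T_n\}_n\sim_\lambda a(x)+f(\theta).
\end{equation}

The theory thus leads from the structure of the matrices to their eigenvalues. Barbarino \cite{Diag} went in the opposite direction for diagonal matrices: if $\serie D\sim_\lambda a$ is real and diagonal, then $\{P_nD_nP_n^T\}_n\GLT a(x)$ for some permutation matrices $P_n$. These permutations usually destroy any Toeplitz matrix added to $D_n$, and the spectrum of $D_n+T_n$ does depend on the order of the diagonal. We ask whether the single relation \eqref{sum} is enough to recover the GLT structure of both terms.

Throughout, $a:[0,1]\to\R$ and $f:[-\pi,\pi]\to\R$ are measurable, $f$ is extended periodically, and $\serie T$ is a Hermitian sequence with $\serie T\GLT f(\theta)$. For $f\in L^1$ one can take the Toeplitz matrices $T_n(f)$. We call a real diagonal sequence $\serie D\sim_\lambda a$ \textit{sortable} if there are permutation matrices $P_n$ such that
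\[
\{P_nD_nP_n^T\}_n\GLT a(x),\qquad \{P_nT_nP_n^T\}_n\GLT f(\theta).
\]
Sortable sequences satisfy \eqref{sum}. We call the pair $(a,f)$ \textit{rigid} if, conversely, every real diagonal sequence $\serie D\sim_\lambda a$ that satisfies \eqref{sum} is sortable. Neither notion depends on the choice of $\serie T$. The theorem of \cite{Diag} says that $(a,0)$ is always rigid. Our main result, proved in Section 4, is the following.

\begin{theorem*}
Let $0<p,q\le\infty$. All pairs of real functions $a\in L^p$, $f\in L^q$ are rigid if and only if
\[
p\ge1,\qquad q\ge1,\qquad p+q\ge3.
\]
\end{theorem*}

No bound on the entries of $D_n$ and no regularity of the symbols is required. For non-constant $f$, sortability also has an explicit meaning: the diagonal varies slowly along arithmetic progressions whose step is determined by $f$ (Lemma \ref{sort}). For a rigid pair, this property can therefore be read from the two spectra of $D_n$ and $D_n+T_n$.

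That some hypothesis is needed follows from a classical observation of Lloyd \cite{Lloyd}: a diagonal of independent Cauchy variables satisfies \eqref{sum}. Let $\gamma$ be the Cauchy distribution, with density $1/(\pi(1+x^2))$. When $f$ is bounded, as it is for banded Toeplitz matrices, we show that every counterexample has at least as much mass as a multiple of $\gamma$ in every distant window of a fixed length.

\begin{theorem*}
Let $f$ be non-constant, with $|f|\le K$. If
\[
\liminf_{|s|\to\infty}\,s^2\mu_a([s-K,s+K])=0,
\]
then $(a,f)$ is rigid. If $\mu_a$ has a unimodal density, then $(a,f)$ fails to be rigid if and only if $\mu_a\ge c\gamma$ for some $c>0$.
\end{theorem*}

For irregular distributions that satisfy neither of these two conditions, we do not decide rigidity.

Other results on recovering GLT structure from symbols use many relations at once. The maximality theorem of \cite{Mio} tests a sequence against all GLT sequences, and the conjecture in the first version of \cite{BG} concerns whole algebras of sequences. For uniformly bounded matrices, one relation suffices for a simple reason. The fourth moments of the two sides of \eqref{sum} differ asymptotically by the squared normalized Frobenius norm of $[D_n,T_n]$, an identity familiar from the Golden--Thompson inequality \cite{FT}. GLT symbols are only measurable, however, and at the thresholds above these moments can be infinite.

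We replace the fourth moment by a nonnegative function $\rho(s)$ that distributes the squared norm of the commutator along the spectrum. Its nonnegativity is the fourth-order trace inequality of Kumar and Meka \cite[Theorem 9]{KM}. The analogous comparison of free and classical convolution, for compactly supported measures, is due to Hein\"avaara \cite{Hei}. Our problem is the asymptotic equality case for unbounded sequences. The relation \eqref{sum} only says that the fourth derivative of $\rho$ vanishes in the limit, so $\rho$ might tend to a positive constant. In Section 3 we rule out such behaviour, under a moment or a tail condition, for general pairs of Hermitian sequences. In Section 4 we make it happen when $p+q<3$.

\section{GLT and Sortable Sequences}

In this section we collect the known facts that we need, and then reduce sortability to a statement on commutators. We write $\tau=\frac1n\operatorname{tr}$ and $\|X\|_2=\tau(X^*X)^{1/2}$, while $\|X\|$ is the spectral norm. We also set $x_\pm=\max\{\pm x,0\}$.

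\subsection{GLT}

The a.c.s.\ pseudometric is
\[
d_{acs}(\serie A,\serie B)=\limsup_{n\to\infty}\ \inf\Big\{\frac{\rk R}{n}+\|N\|:\ A_n-B_n=R+N\Big\}.
\]
A sequence is \textit{zero-distributed} if it has distance zero from the null sequence. For a sequence bounded in spectral norm, this means that $\|A_n\|_2\to0$. The following properties can be found in \cite{GS,Mio}; see also \cite[Theorem 2.2]{Diag}.

\begin{enumerate}
\item[(G1)] GLT sequences form a $*$-algebra. The symbol map is a $*$-homomorphism, and its kernel consists of the zero-distributed sequences. If $g\in L^1$, then $\{T_n(g)\}_n\GLT g(\theta)$.
\item[(G2)] Suppose that $\{B_{n,m}\}_n\GLT\kappa_m$ and $\kappa_m\to\kappa$ in measure. Then $\serie A\GLT\kappa$ if and only if $\{B_{n,m}\}_n\to\serie A$ in $d_{acs}$. Moreover, $\{B_{n,m(n)}\}_n\GLT\kappa$ if $m(n)\to\infty$ slowly enough \cite[Theorem 2.1]{Diag}.
\item[(G3)] If $\serie A\GLT\kappa$ is Hermitian, then $\serie A\sim_\lambda\kappa$, and $\{\varphi(A_n)\}_n\GLT\varphi(\kappa)$ for every continuous $\varphi$.
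\end{enumerate}
Weyl's inequalities give one more property.
\begin{enumerate}
\item[(G4)] For Hermitian sequences, the upper limit of the L\'evy distance between $\mu_{A_n}$ and $\mu_{B_n}$ is at most $d_{acs}(\serie A,\serie B)$.
\end{enumerate}

Every real measurable $a$ is the GLT symbol of a real diagonal sequence \cite[Lemma 3.4]{Diag}. Let $S_n$ be the cyclic shift, $S_ne_i=e_{i+1}$. For a trigonometric polynomial $g=\sum g_ke^{\mathrm ik\theta}$, the circulant matrix $C_n(g)=\sum g_kS_n^k$ differs from $T_n(g)$ by a matrix of bounded rank. By (G2), there are Hermitian circulant matrices $C_n$ with
\[
\serie C\GLT f(\theta).
\]
If $|f|\le K$, then (G3) allows us to assume $\|C_n\|\le K$. Since $\{T_n-C_n\}_n$ is zero-distributed, we may replace $T_n$ by $C_n$ both in \eqref{sum} and in the definition of sortability.

\subsection{Slowly Varying Diagonals}

\begin{definition}
Two Hermitian sequences $\serie A$, $\serie B$ \emph{commute asymptotically} if $\|[\varphi(A_n),\psi(B_n)]\|_2\to0$ for all bounded continuous $\varphi,\psi$.
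\end{definition}

Suppose that $f$ is not a.e.\ constant, and let $F_k$ be the Fourier coefficients of $\arctan f$. We set
\[
h=\gcd\{k:F_k\ne0\}.
\]
This is the largest integer such that $f$ has period $2\pi/h$. In particular, $h$ is odd whenever $f$ does not have period $\pi$.

\begin{lemma}\label{sort}
Let $f$ be non-constant, and let $D_n=\diag(d_1,\dots,d_n)$ be real, with entries depending on $n$ and $\serie D\sim_\lambda a$. The following are equivalent.
\begin{enumerate}
\item $\serie D$ is sortable.
\item $\serie D$ and $\serie C$ commute asymptotically.
\item $\displaystyle\frac1n\sum_{i=1}^{n-h}\min\{1,|d_{i+h}-d_i|\}\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
$1\implies2)$ By (G1) and (G3), the matrices $P_n[\varphi(D_n),\psi(C_n)]P_n^T$ form a bounded GLT sequence with symbol zero.

\medskip\noindent
$2\implies3)$ Write $X_n=\arctan D_n$ and $\arctan C_n=\sum_{k\bmod n}c_{n,k}S_n^k$. The normalized trace of a bounded GLT sequence tends to the mean of its symbol, by (G3) applied to the real and imaginary parts. Hence $c_{n,k}=\tau(S_n^{-k}\arctan C_n)\to F_k$ for each $k$. We have
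\[
\|[X_n,\arctan C_n]\|_2^2=\sum_{k\bmod n}|c_{n,k}|^2\omega_n(k)^2,\qquad \omega_n(k):=\|X_n-S_n^kX_nS_n^{-k}\|_2 .
\]
So $\omega_n(k)\to0$ whenever $F_k\ne0$. Since $\omega_n$ is even and subadditive, $\omega_n(h)\to0$. The measures $\mu_{D_n}$ are tight and $\arctan$ is bi-Lipschitz on bounded intervals, so the third statement follows.

\medskip\noindent
$3\implies1)$ Take a real diagonal sequence $\serie{D'}\GLT a(x)$. It is sortable with $P_n=I$, so it also satisfies the third statement. Let $\ve_n\to0$ bound both averages, and choose integers $\ell=\ell_n\to\infty$ with $\ell=o(n)$ and $\ell\ve_n\to0$. Leaving out fewer than $h\ell$ indices, divide $\{1,\dots,n\}$ into $m$ strings
\[
\{i,i+h,\dots,i+(\ell-1)h\}.
\]
We measure distances on $\R$ by $\min\{1,|x-y|\}$. In either diagonal, replacing each entry by the first entry of its string causes an average error of at most $\ell\ve_n$. The two lists of $m$ first entries therefore have empirical distributions tending to $\mu_a$. Their quantile functions tend a.e.\ to that of $\mu_a$. Thus, once both lists are sorted, the average distance between corresponding terms tends to zero.

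Let $P_n$ send the string with the $j$-th largest first entry in $D_n$ to the string with the $j$-th largest first entry in $D_n'$. It preserves the order inside each string and fixes the remaining indices. Then $\{P_nD_nP_n^T-D_n'\}_n$ is zero-distributed, so $\{P_nD_nP_n^T\}_n\GLT a(x)$.

If $i$ belongs to a string and is not its last index, then $P_nS_n^he_i=S_n^hP_ne_i$. Hence
\[
\rk(P_nS_n^hP_n^T-S_n^h)\le m+h\ell=o(n).
\]
It follows that $\{P_nC_n(g)P_n^T\}_n\GLT g$ for every trigonometric polynomial $g$ of period $2\pi/h$. These polynomials approximate $f$ in measure, and conjugation by $P_n$ preserves $d_{acs}$. By (G2), $\{P_nT_nP_n^T\}_n\GLT f(\theta)$.
\end{proof}

\section{Asymptotic Commutation}

In this section $A$ and $B$ are arbitrary Hermitian matrices, with eigenvalues $a_i$, $b_j$ and orthonormal eigenvectors $u_i$, $v_j$. Their joint distribution, in the sense of Connes \cite{Connes}, is the probability measure
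\[
w_{A,B}=\frac1n\sum_{i,j}|u_i^*v_j|^2\delta_{(a_i,b_j)}.
\]
It is characterized by $\int\varphi(a)\psi(b)\,dw_{A,B}=\tau(\varphi(A)\psi(B))$. Let $\nu_{A,B}$ be its image under $(a,b)\mapsto a+b$. If $A$ and $B$ commute, then $\nu_{A,B}=\mu_{A+B}$. If $A$ is diagonal and $B$ is circulant, we can take $|u_i^*v_j|^2=1/n$, so
\begin{equation}\label{product}
w_{A,B}=\mu_A\otimes\mu_B,\qquad\nu_{A,B}=\mu_A*\mu_B.
\end{equation}

\subsection{The Defect Function}

\begin{definition}
The \emph{defect function} of $A$ and $B$ is
\[
\rho_{A,B}(s)=\frac16\int(x-s)_+^3\,d(\nu_{A,B}-\mu_{A+B})(x).
\]
\end{definition}

By cyclicity of the trace, $\nu_{A,B}$ and $\mu_{A+B}$ have the same moments up to order three. Their fourth moments differ by $2\tau(A^2B^2)-2\tau(ABAB)=\|[A,B]\|_2^2$. Consequently $\rho_{A,B}$ vanishes outside the interval
\begin{equation}\label{support}
[\lambda_{\min}(A)+\lambda_{\min}(B),\ \lambda_{\max}(A)+\lambda_{\max}(B)].
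\end{equation}
Taylor's formula gives, for $\varphi\in C^4(\R)$,
\begin{equation}\label{fourth}
\int\varphi\,d(\nu_{A,B}-\mu_{A+B})=\int\varphi^{(4)}\rho_{A,B}\,ds,\qquad\int\rho_{A,B}\,ds=\frac{\|[A,B]\|_2^2}{24}.
\end{equation}
It is convenient to introduce also
\[
\Delta(A,B)=\int(a-b)_+^3\,dw_{A,B}-\tau\big((A-B)_+^3\big),
\]
so that $6\rho_{A,B}(s)=\Delta(A,sI-B)$. The equality of third moments gives
\begin{equation}\label{symm}
2\Delta(A,B)=\int|a-b|^3\,dw_{A,B}-\tau\big(|A-B|^3\big).
\end{equation}
In particular, $\Delta(cA+tI,cB+tI)=|c|^3\Delta(A,B)$ for real $c,t$.

The inequality $\Delta\ge0$ is contained in \cite[Theorem 9]{KM}. We need to know that $\Delta$ decreases under truncation, and the following argument gives both facts.

\begin{lemma}\label{trunc}
If $\chi$ is the nearest-point map from $\R$ onto a compact interval, then
\[
0\le\Delta(\chi(A),\chi(B))\le\Delta(A,B).
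\]
In particular, $\rho_{A,B}\ge0$.
\end{lemma}
\begin{proof}
Let $A_t$, $B_t$ be obtained by applying $x\mapsto\max\{x,t\}$ to $A$, $B$. Put
\[
X=A_t-B_t,\qquad E=\one_{A\le t},\qquad F=\one_{B\le t}.
\]
If $t$ is not an eigenvalue of $A$ or $B$, then $\frac d{dt}\tau(X_+^3)=3\tau(X_+^2(E-F))$. Moreover,
\[
\frac d{dt}\int\big(\max\{a,t\}-\max\{b,t\}\big)_+^3\,dw_{A,B}=-3\tau\big((A-tI)_+^2F\big)=-3\tau(X^2F),
\]
where we used $XF=(A-tI)_+F$. Subtracting,
\[
\frac d{dt}\Delta(A_t,B_t)=-3\tau(X_-^2F)-3\tau(X_+^2E)\le0.
\]
The continuous function $t\mapsto\Delta(A_t,B_t)$ equals $\Delta(A,B)$ near $-\infty$ and zero near $+\infty$. So $0\le\Delta(A_t,B_t)\le\Delta(A,B)$. Applying this to $-A_t$ and $-B_t$ gives the truncation from above.
\end{proof}

We can now pass from local information on $\rho$ to commutation, without any moment assumption.

\begin{lemma}\label{local}
Let $\serie A$, $\serie B$ be Hermitian, and suppose that $\mu_{A_n}\to\alpha$ and $\mu_{B_n}\to\beta$ weakly, where $\alpha,\beta$ are probability measures. If
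\[
\min_{s\in J}\rho_{A_n,B_n}(s)\to0
\]
for every compact interval $J$ of positive length, then the sequences commute asymptotically.
\end{lemma}
\begin{proof}
First let $P,Q$ be orthogonal projections and $X=P-Q$. We have $|a-b|\in\{0,1\}$ on the support of $w_{P,Q}$. The fourth moment identity and \eqref{symm} give
\begin{equation}\label{proj}
\|[P,Q]\|_2^2=\tau(X^2-X^4)\le2\tau(X^2-|X|^3)=4\Delta(P,Q).
\end{equation}

Fix $u,v$ with $\alpha(\{u\})=\beta(\{v\})=0$, and let $\ve>0$. Choose $s_n\in[u+v,u+v+\ve]$ with $\rho_{A_n,B_n}(s_n)\to0$. With $\chi$ the nearest-point map onto $[0,1]$, set
\[
P_n'=\chi\Big(\frac{A_n-uI}\ve\Big),\qquad Q_n'=\chi\Big(\frac{(s_n-u)I-B_n}\ve\Big).
\]
By Lemma \ref{trunc}, $\Delta(P_n',Q_n')\le6\ve^{-3}\rho_{A_n,B_n}(s_n)\to0$.

We compare these matrices with $P_n=\one_{A_n>u}$ and $Q_n=\one_{B_n<v}$. The defining functions differ only on $[u,u+\ve]$ and $[v-\ve,v+\ve]$, respectively. Let
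\[
\eta_n=\mu_{A_n}([u,u+\ve])+\mu_{B_n}([v-\ve,v+\ve]).
\]
When we pass from $(P_n',Q_n')$ to $(P_n,Q_n)$, the integral in $\Delta$ changes by at most $\eta_n$. So does the trace term, by interlacing, since the perturbation has rank at most $n\eta_n$ and $x_+^3$ has variation one on $[-1,1]$. By \eqref{proj},
\[
\limsup_{n\to\infty}\|[P_n,Q_n]\|_2^2\le8\big(\alpha([u,u+\ve])+\beta([v-\ve,v+\ve])\big).
\]
Letting $\ve\to0$, we obtain $\|[P_n,Q_n]\|_2\to0$.

By linearity, $\|[\varphi(A_n),\psi(B_n)]\|_2\to0$ for step functions whose finitely many jumps avoid the atoms of $\alpha$ and $\beta$. Such functions approximate any bounded continuous function uniformly on compact sets, with the same bound. Tightness concludes the proof.
\end{proof}

\subsection{A Resolvent Estimate}

The next lemma bounds the difference between $\nu_{A,B}$ and $\mu_{A+B}$ at scale $y$ by a quantity that is quadratic in each matrix and stays bounded for large eigenvalues.

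\begin{lemma}\label{resolvent}
For every $y>0$,
\[
\left|\int\frac{d(\nu_{A,B}-\mu_{A+B})(x)}{x-\mathrm iy}\right|\le\frac{38}y\int\frac{a^2}{a^2+y^2}\,\frac{b^2}{b^2+y^2}\,dw_{A,B}.
\]
\end{lemma}
\begin{proof}
Let $z=\mathrm iy$, $U=A(A-zI)^{-1}$ and $V=B(B-zI)^{-1}$. The integral on the right is $\Theta:=\|UV\|_2^2$. From
\[
(A-zI)(I-UV)(B-zI)=-z(A+B-zI)
\]
we obtain
\[
N:=-z(A+B-zI)^{-1}=(I-V)(I-UV)^{-1}(I-U).
\]
The matrices $U$, $V$, $I-U$, $I-V$ and $N$ all have norm at most one.

Split the singular value decomposition of $UV$ as $UV=Y+Z$, where $Z$ contains the singular values greater than $1/2$. Then
\[
\|Y\|\le\tfrac12,\qquad\|Y\|_2^2\le\Theta,\qquad\|Z\|\le1,\qquad\rk Z\le4\Theta n.
\]
The matrix $N'=(I-V)(I-Y)^{-1}(I-U)$ has norm at most two, and $\rk(N-N')\le\rk Z$. Hence $|\tau(N)-\tau(N')|\le12\Theta$. In the identity
\[
(I-Y)^{-1}=I+UV-Z+Y(I-Y)^{-1}Y,
\]
the last two terms contribute at most $4\Theta$ and $2\Theta$ in absolute value to $\tau(N')$. The first two contribute
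\[
\tau(I-U-V+2UV-U^2V-UV^2)+\tau(UVUV),
\]
and $|\tau(UVUV)|\le\Theta$. Therefore
\begin{equation}\label{nineteen}
\big|\tau(N)-\tau(I-U-V+2UV-U^2V-UV^2)\big|\le19\Theta.
\end{equation}
Apply \eqref{nineteen} also to the $1\times1$ matrices $a,b$, and integrate with respect to $w_{A,B}$. Every monomial has the form $U^jV^k$, so the integrated polynomial equals the trace of the polynomial in \eqref{nineteen}. Subtracting and dividing by $|z|$ gives the result.
\end{proof}

\subsection{Main Results}

We say that two Hermitian sequences $\serie A$, $\serie B$ \textit{add with joint distribution} $w$ if $w$ is a probability measure on $\R^2$, $w_{A_n,B_n}\to w$ weakly, and $\mu_{A_n+B_n}$ tends weakly to the image of $w$ under addition. In the proofs we abbreviate $w_{A_n,B_n}$, $\nu_{A_n,B_n}$, $\mu_{A_n+B_n}$ and $\rho_{A_n,B_n}$ to $w_n$, $\nu_n$, $\mu_n$ and $\rho_n$.

\begin{theorem}\label{moment}
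Suppose that $\serie A$ and $\serie B$ add with joint distribution $w$, and that
\[
\int|a|\,|b|\min\{|a|,|b|\}\,dw<\infty.
\]
Then they commute asymptotically.
\end{theorem}
\begin{proof}
Call the integrand $m(a,b)$. Truncate the eigenvalues of both matrices to $[-R,R]$. The integral of $m$ for the truncated pair tends to $\int m\,dw$ when first $n\to\infty$ and then $R\to\infty$. We may therefore truncate at a slowly diverging level $R_n$ and assume
\begin{equation}\label{ui}
\int m\,dw_n\to\int m\,dw.
\end{equation}
By tightness this modifies only $o(n)$ eigenvalues of each matrix, so it affects neither the hypotheses nor the conclusion.

By \eqref{fourth},
\[
g_n(y):=\int\frac{d(\nu_n-\mu_n)(x)}{x-\mathrm iy}=24\int\frac{\rho_n(s)}{(s-\mathrm iy)^5}\,ds.
\]
Integration by parts gives $4\int_1^\infty(y-1)^3(s-\mathrm iy)^{-5}dy=(s-\mathrm i)^{-1}$. Using Fubini's theorem and taking imaginary parts, we get
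\begin{equation}\label{poisson}
\int\frac{\rho_n(s)}{1+s^2}\,ds\le\frac16\int_1^\infty y^3|g_n(y)|\,dy.
\end{equation}
Fix $Y>1$. Since $\nu_n$ and $\mu_n$ have the same weak limit, $g_n\to0$ boundedly on $[1,Y]$. For the remaining range, Lemma \ref{resolvent} gives
\[
\int_Y^\infty y^3|g_n(y)|\,dy\le38\int m_Y\,dw_n,\qquad m_Y(a,b):=\int_Y^\infty\frac{a^2b^2y^2\,dy}{(a^2+y^2)(b^2+y^2)}.
\]
The function $m_Y$ is continuous. Extending its defining integral down to zero shows that
\[
m_Y(a,b)\le\frac\pi2\,\frac{a^2b^2}{|a|+|b|}\le\frac\pi2\,m(a,b).
\]
Weak convergence and \eqref{ui} make $m$ uniformly integrable, so $\int m_Y\,dw_n\to\int m_Y\,dw$. The last integral tends to zero as $Y\to\infty$, by dominated convergence. Thus both sides of \eqref{poisson} tend to zero. Since $\rho_n\ge0$, Lemma \ref{local} applies.
\end{proof}

If one sequence is bounded, the other one needs no moments at all. It is enough to find distant windows containing few of its eigenvalues, and to cut the matrices there.

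\begin{theorem}\label{window}
Suppose that $\serie A$ and $\serie B$ add with joint distribution $w$, and that $\|B_n\|\le K$ for some $K>0$. Let $\alpha$ be the first marginal of $w$. If
\[
\liminf_{|s|\to\infty}\,s^2\alpha([s-K,s+K])=0,
\]
then the sequences commute asymptotically.
\end{theorem}
\begin{proof}
After changing both signs if necessary, there are $s_j\to+\infty$ with $s_j^2\alpha([s_j-K,s_j+K])\to0$. We work in a basis where $A_n=\diag(a_i)$. Fix $\sigma\in\R$ and $s>\sigma+K$, and put
\[
L=s-\sigma,\qquad\eta_n=\mu_{A_n}([s-K,s+K]),\qquad E=\one_{A_n\le s},
\]
\[
B_n^s=EB_nE+(I-E)B_n(I-E).
\]
Notice that
\begin{equation}\label{cut}
\|B_n^s\|\le K,\qquad\|B_n-B_n^s\|_2^2\le2K^2\mu_{A_n}((s,\infty)).
\end{equation}
We will estimate $\rho_{A_n,B_n^s}(\sigma)$.

\medskip\noindent
\textit{Step 1.} At any point $y$, the distribution functions of $\mu_n$ and $\nu_n$ both lie between the values of that of $\mu_{A_n}$ at $y-K$ and $y+K$. The integral of their absolute difference over $|y|>R$ is thus at most $2K\mu_{A_n}(\{|a|\ge R-K\})$. The difference also tends to zero a.e., so by tightness its $L^1$ norm $\ve_n$ tends to zero. In particular,
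\begin{equation}\label{wass}
\left|\int(x-y)_+\,d(\mu_n-\nu_n)(y)\right|\le\ve_n\qquad\forall x\in\R.
\end{equation}

\medskip\noindent
\textit{Step 2.} Let $\mu_n^E$ give mass $1/n$ to each eigenvalue of the principal submatrix of $A_n+B_n$ selected by $E$. By Cauchy interlacing, the function
\[
G(x)=\int(x-y)_+\,d(\mu_n-\mu_n^E)(y)
\]
is nondecreasing. Furthermore,
\[
\int(s-y)_+\,d\mu_n^E\ge\tau\big(E(sI-A_n-B_n)\big)=\int_{a\le s}(s-a-b)\,dw_n.
\]
For $|b|\le K$, the difference $(s-a-b)_+-\one_{a\le s}(s-a-b)$ is at most $K$, and it vanishes unless $|a-s|\le K$. Using \eqref{wass}, we obtain
\begin{equation}\label{gain}
G(x)\le G(s)\le K\eta_n+\ve_n\qquad\forall x\le s.
\end{equation}

\medskip\noindent
\textit{Step 3.} Define $\varphi(y)=\int_\sigma^s(x-\sigma)(x-y)_+\,dx\ge0$. Integrating \eqref{wass} and \eqref{gain} gives
\[
\int\varphi\,d\nu_n-\int\varphi\,d\mu_n^E\le\frac{L^2}2(K\eta_n+2\ve_n).
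\]
On $(-\infty,s]$, the function $\varphi$ agrees with a function $\Phi$ of the form $\frac16(y-\sigma)_+^3$ plus an affine term. We have $\Phi(s)=\Phi'(s)=0$. On $[s,s+K]$ we have $\varphi=0$ and $0\le\Phi''\le2L$, so $0\le\Phi-\varphi\le LK^2$ there. It follows that
\begin{equation}\label{Phi}
\int_{a\le s}\Phi(a+b)\,dw_n-\int\Phi\,d\mu_n^E\le\frac{L^2}2(K\eta_n+2\ve_n)+LK^2\eta_n\le2KL^2\eta_n+L^2\ve_n.
\end{equation}

\medskip\noindent
\textit{Step 4.} The pair $(A_n,B_n^s)$ is a direct sum. By \eqref{support}, the summand selected by $I-E$ contributes nothing to the defect at $\sigma$. Affine terms contribute nothing in the other summand. Therefore
\[
\rho_{A_n,B_n^s}(\sigma)=\int_{a\le s}\Phi(a+b)\,dw_{A_n,B_n^s}-\int\Phi\,d\mu_n^E.
\]
This is the left side of \eqref{Phi} plus
\begin{equation}\label{error}
\frac1n\sum_{i:\,a_i\le s}\big[\Phi(a_iI+B_n^s)-\Phi(a_iI+B_n)\big]_{i,i}.
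\end{equation}
Let $t_i$ be the point of $[-K,K]$ nearest to $a_i-\sigma$. For $|b|\le K$,
\[
\Phi(a_i+b)=(\text{affine in }b)+\tfrac12(a_i-\sigma-K)_+\,b^2+\tfrac16(t_i+b)_+^3.
\]
Since $[B_n^s]_{i,i}=[B_n]_{i,i}$ and $[(B_n^s)^2]_{i,i}\le[B_n^2]_{i,i}$, the first two terms give a nonpositive contribution to \eqref{error}. Given $\delta>0$, approximate $\frac16(t+b)_+^3$ within $\delta$ on $[-K,K]^2$ by a polynomial in $t,b$. A monomial $t^jb^k$ contributes at most
\[
K^j\|(B_n^s)^k-B_n^k\|_2\le kK^{j+k-1}\|B_n^s-B_n\|_2
\]
in absolute value. By \eqref{cut} and \eqref{Phi}, there is a constant $C$, depending only on $\delta$ and $K$, such that
\[
\limsup_{n\to\infty}\rho_{A_n,B_n^s}(\sigma)\le2K(s-\sigma)^2\alpha([s-K,s+K])+2\delta+C\,\alpha([s,\infty))^{1/2}.
\]

\medskip\noindent
\textit{Step 5.} Taking $s=s_j$, and then letting $\delta\to0$, we find
\[
\lim_{j\to\infty}\limsup_{n\to\infty}\rho_{A_n,B_n^{s_j}}(\sigma)=0\qquad\forall\sigma\in\R.
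\]
A diagonal argument gives $j(n)\to\infty$ such that $B_n'=B_n^{s_{j(n)}}$ satisfies $\rho_{A_n,B_n'}(\sigma)\to0$ for every rational $\sigma$. By \eqref{cut} and tightness, $\|B_n-B_n'\|_2\to0$. Polynomial approximation on $[-K,K]$ then gives $\|\psi(B_n)-\psi(B_n')\|_2\to0$ for every continuous $\psi$. Lemma \ref{local} applies to $\serie A$ and $\serie{B'}$, and its conclusion passes to $\serie B$.
\end{proof}

\section{Rigid and Non-Rigid Symbols}

We now construct three families of counterexamples, one for each of the conditions $p\ge1$, $q\ge1$ and $p+q\ge3$. We then prove the theorems stated in the introduction.

\subsection{Periodic Diagonals and Cauchy Distributions}

Given $N$, let $B_N(\theta)$ be the $N\times N$ circulant matrix with eigenvalue $f(\theta+2\pi l/N)$ on the vector $(e^{-2\pi\mathrm ijl/N})_j$, for $l=0,\dots,N-1$. Averages over $\theta\in[-\pi,\pi]$ are denoted by $\langle\cdot\rangle$.

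\begin{lemma}\label{blocks}$ $
\begin{enumerate}
\item Let $n=n_1+\dots+n_r$, where $r$ is fixed and each $n_j/n$ has a positive limit. Then $\{T_n-(T_{n_1}\oplus\dots\oplus T_{n_r})\}_n$ is zero-distributed.
\item Let $D_n$ be obtained by repeating periodically the diagonal of a real diagonal matrix $A$ of size $N$. Then
\[
\mu_{D_n+T_n}\to\langle\mu_{A+B_N(\theta)}\rangle,\qquad\text{while}\qquad\mu_A*\mu_f=\langle\nu_{A,B_N(\theta)}\rangle.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The last identity follows from \eqref{product}. For the other assertions, (G2) and (G4) reduce us to the case where $f$ is a real trigonometric polynomial and $T_n=C_n(f)$. The difference in the first statement then has bounded rank.

In the second statement we can assume that $N$ divides $n$, by interlacing. For $\omega\in\frac{2\pi}n\mathbb Z$, consider the vectors $(e^{-\mathrm ij\omega}y_j)_j$ with $y$ of period $N$. They form an invariant subspace, on which $D_n+C_n(f)$ acts as $A+B_N(\omega)$. Thus $\mu_{D_n+C_n(f)}$ is the average of $\mu_{A+B_N(\omega)}$ over these $\omega$ modulo $2\pi$, and this is a Riemann sum.
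\end{proof}

We will use the Poisson formula: if $\varphi$ is bounded and holomorphic on the closed lower half-plane, then $\int\varphi\,d\gamma=\varphi(-\mathrm i)$. The first example below is Lloyd's \cite{Lloyd}, placed on a part of the diagonal. The second is a periodic counterpart, with the two variables exchanged, of the computation of the density of states in the Maryland model \cite{Simon}.

\begin{lemma}\label{cauchy}
The pair $(a,f)$ is not rigid in each of the following cases.
\begin{enumerate}
\item $f$ is non-constant and $\mu_a\ge c\gamma$ for some $c>0$.
\item $f(\theta)=\tan(\theta/2)$ and $\mu_a=\frac12(\delta_{-1}+\delta_1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Let $d_1,d_2,\dots$ be independent with distribution $\gamma$, and let $X_n=\diag(d_1,\dots,d_n)$. For $\operatorname{Im}z>0$, the Poisson formula in each variable gives
\[
\mathbb E\,\tau\big((X_n+T_n-zI)^{-1}\big)=\tau\big((T_n-(\mathrm i+z)I)^{-1}\big)=\int\frac{d(\gamma*\mu_{T_n})(x)}{x-z}.
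\]
Changing one $d_j$ changes the normalized trace by at most $2/(n\operatorname{Im}z)$. The bounded differences inequality and the Borel--Cantelli lemma, applied at a countable dense set of points $z$, show that $\mu_{X_n+T_n}\to\gamma*\mu_f$ almost surely. By the law of large numbers, almost surely $\mu_{X_n}\to\gamma$ and the average in Lemma \ref{sort} has a positive limit. Fix such a realization.

We may assume $c<1$ and write $\mu_a=c\gamma+(1-c)\mu_{a'}$. Take a real diagonal sequence $\serie{D'}\GLT a'(x)$, and set
\[
D_n=X_{\lfloor cn\rfloor}\oplus D'_{n-\lfloor cn\rfloor}.
\]
Then $\serie D\sim_\lambda a$, and \eqref{sum} holds by Lemma \ref{blocks}. By Lemma \ref{sort}, the sequence is not sortable.

\medskip\noindent
2) Take $D_n=\diag((-1)^j)$ and $A=\diag(-1,1)$. In the Fourier basis, $A+B_2(\theta)$ has diagonal entries $\tan(\theta/2)$ and $-\cot(\theta/2)$, and off-diagonal entries equal to one. Its determinant is $-2$ and its trace is $u=-2\cot\theta$. Hence
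\[
\tau\big((A+B_2(\theta)-zI)^{-1}\big)=\frac{u-2z}{2(z^2-uz-2)}.
\]
For $\operatorname{Im}z>0$, the pole $u=z-2/z$ lies in the upper half-plane. Since $u/2$ has distribution $\gamma$, the average over $\theta$ is the value at $u=-2\mathrm i$, namely
\[
\frac12\left(\frac1{1-\mathrm i-z}+\frac1{-1-\mathrm i-z}\right).
\]
This is the Stieltjes transform of $\mu_a*\gamma=\mu_a*\mu_f$. So \eqref{sum} holds by Lemma \ref{blocks}. Here $h$ is odd, and Lemma \ref{sort} shows that $\serie D$ is not sortable.
\end{proof}

\subsection{Integrable Counterexamples}

Both previous examples involve a symbol that is not integrable. To reach the line $p+q=3$, we combine periodic diagonals whose translated defect functions sum to a constant. The sum has to be exactly constant, which is arranged by the following lemma.

\begin{lemma}\label{unity}
For $k\ge1$, let $r_k$ be a probability density supported in $[-2^{k+1},2^{k+1}]$. There are constants $C,\Lambda>0$ and functions $g_k$ such that
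\[
\sum_{k\ge1}r_k*g_k\equiv1,\qquad0\le g_k(s)\le C\Big(1+\frac{s^2}{R_k^2}\Big)^{-2},\qquad\int g_k>0,
\]
where $R_k=\Lambda(k+1)^22^k$.
\end{lemma}
\begin{proof}
Put $W(x)=(1+x^2)^{-2}$, so that $W*W$ is bounded by a multiple of $W$. We use the convention $\widehat g(t)=\int g(x)e^{-\mathrm itx}dx$. Take a nonzero, nonnegative, even Schwartz function whose Fourier transform is supported in $[-1,1]$. Its convolution $u$ with $(1+x^2)^{-3}$ is bounded above and below by positive multiples of $(1+x^2)^{-3}$. Define
\[
\Psi(x)=c\int_x^\infty yu(y)\,dy,
\]
with $c$ chosen so that $\Psi(0)=1$. The function $\Psi$ is even, decreasing on $[0,\infty)$ and comparable to $W$, and $\widehat\Psi$ is supported in $[-1,1]$.

With $R_0=\Lambda$, set
\[
\Phi_k(s)=\frac k{k+1}\Psi\Big(\frac s{R_k}\Big)-\frac{k-1}k\Psi\Big(\frac s{R_{k-1}}\Big).
\]
The sum telescopes to $\sum_k\Phi_k\equiv1$. Since $R_{k-1}\le R_k\le8R_{k-1}$, the transform $\widehat\Phi_k$ is supported in $[-8/R_k,8/R_k]$, and
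\begin{equation}\label{lower}
\frac{\Psi(s/R_k)}{k(k+1)}\le\Phi_k(s)\le\Psi(s/R_k).
\end{equation}

It remains to solve $r_k*g_k=\Phi_k$ with $g_k\ge0$. Let $\ve_k=2^{k+1}/R_k=2/(\Lambda(k+1)^2)$. For large $\Lambda$, the function $\widehat r_k(t/R_k)-1$ and its first four derivatives are $O(\ve_k)$ on $[-9,9]$. Here and below the constants are independent of $k$ and $\Lambda$. Fix a smooth, real, even function $\zeta$, equal to one on $[-8,8]$ and supported in $[-9,9]$. Then
\[
\zeta(t)\left(\frac1{\widehat r_k(t/R_k)}-1\right)
\]
has $C^4$ norm $O(\ve_k)$. It is therefore the Fourier transform of a real function $e_k$ with $|e_k|=O(\ve_kW)$. Put
\[
g_k=\Phi_k+\big(R_k^{-1}e_k(\cdot/R_k)\big)*\Phi_k.
\]
Taking Fourier transforms gives $r_k*g_k=\Phi_k$, and in particular $\int g_k>0$. Moreover,
\[
|g_k(s)-\Phi_k(s)|\le C'\ve_k\Psi(s/R_k).
\]
If $\Lambda\ge2C'$, then \eqref{lower} gives $0\le g_k\le2\Phi_k$.
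\end{proof}

\begin{lemma}\label{three}
If $p,q\ge1$ and $p+q<3$, there are real functions $a\in L^p$ and $f\in L^q$ such that $(a,f)$ is not rigid.
\end{lemma}
\begin{proof}
Choose $\beta$ with $q<\beta<3-p$. For $j\ge1$, let $\Omega_j$ be the set of $\theta$ for which the fractional part of $2^{j-1}\theta/(2\pi)$ lies in $[0,2^{-\beta j})$. Its normalized measure is $2^{-\beta j}<1/2$. Define
\[
f=\sup_{j\ge1}\,2^j\one_{\Omega_j}.
\]
We have $\langle f^q\rangle\le\sum_j2^{(q-\beta)j}<\infty$, so $f\in L^q$.

Consider the diagonal matrices of size $N=2^k$
\[
A_k=\diag_{j=1,\dots,N}\big(2^k\cos(2\pi j/N)\big),
\]
and set
\[
\mu_k=\langle\mu_{A_k+B_N(\theta)}\rangle,\qquad\rho_k=\langle\rho_{A_k,B_N(\theta)}\rangle\ge0,\qquad M_k=\int\rho_k\,ds.
\]
The sets $\Omega_j$ with $j>k$ are invariant under translation by $2\pi/N$. For a.e.\ $\theta$ in their union, $B_N(\theta)$ is therefore a scalar matrix, and its defect function is zero. Outside their union we have $0\le B_N(\theta)\le2^kI$. By \eqref{support}, $\rho_k$ is a bounded function supported in $[-2^k,2^{k+1}]$. By \eqref{fourth} and Lemma \ref{blocks}, in the sense of distributions,
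\begin{equation}\label{derivative}
\rho_k^{(4)}=\mu_{A_k}*\mu_f-\mu_k.
\end{equation}

We need a lower bound for $M_k$. In the Fourier basis, $A_k$ becomes $2^{k-1}(S_N+S_N^{-1})$, so \eqref{fourth} gives
\[
24M_k\ge4^{k-1}\big\langle|f(\theta+2\pi/N)-f(\theta)|^2\big\rangle.
\]
If $\theta\in\Omega_k\setminus\bigcup_{j>k}\Omega_j$, then $f(\theta)=2^k$. The translation moves the fractional part defining $\Omega_k$ by $1/2$, so $f(\theta+2\pi/N)\le2^{k-1}$. These $\theta$ have normalized measure at least $2^{-\beta k}(1-(2^\beta-1)^{-1})$. Since $\beta>1$, there is $c_\beta>0$ such that
\begin{equation}\label{mass}
M_k\ge c_\beta\,2^{(4-\beta)k}.
\end{equation}
The case $k=1$ also shows that $f$ does not have period $\pi$, so $h$ is odd.

Apply Lemma \ref{unity} to $r_k=\rho_k/M_k$. Since $p<3$ and $p+1<4-\beta$, the bound \eqref{mass} gives
\begin{equation}\label{finite}
\sum_k\frac1{M_k}\int(|t|+2^k)^pg_k(t)\,dt\le C''\sum_kR_k^{p+1}2^{-(4-\beta)k}<\infty.
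\end{equation}
In particular, the densities $g_k(t)/(ZM_k)$, with a suitable normalizing constant $Z$, define a probability measure $\Pi$ on the pairs $(k,t)\in\{1,2,\dots\}\times\R$. Choose $a$ with distribution
\[
\mu_a=\int\delta_t*\mu_{A_k}\,d\Pi(k,t).
\]
By \eqref{finite}, $a\in L^p$. By \eqref{derivative},
\begin{equation}\label{balance}
\mu_a*\mu_f-\int\delta_t*\mu_k\,d\Pi=\frac1Z\Big(\sum_kr_k*g_k\Big)^{(4)}=0.
\end{equation}
The sum can be differentiated term by term because it converges in $L^1_{loc}$.

Finally, take finitely supported probability measures $\Pi_m\to\Pi$ weakly. Build $D_{n,m}$ from consecutive blocks, one for each atom $(k,t)$ of $\Pi_m$, with lengths asymptotically proportional to the masses. In the block of $(k,t)$, repeat the diagonal of $tI+A_k$ periodically. By Lemma \ref{blocks}, as $n\to\infty$,
\[
\mu_{D_{n,m}}\to\int\delta_t*\mu_{A_k}\,d\Pi_m,\qquad\mu_{D_{n,m}+T_n}\to\int\delta_t*\mu_k\,d\Pi_m.
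\]
The blocks with $k=1$ alternate between $t-2$ and $t+2$. As $h$ is odd, the average in Lemma \ref{sort} has lower limit at least $\Pi_m(\{1\}\times\R)$, and this tends to $\Pi(\{1\}\times\R)>0$.

Let $D_n=D_{n,m(n)}$, with $m(n)\to\infty$ slowly enough. Then $\serie D\sim_\lambda a$, and \eqref{balance} gives \eqref{sum}. The third condition of Lemma \ref{sort} fails, so $\serie D$ is not sortable.
\end{proof}

\subsection{Rigid Pairs}

We can now put the results together.

\begin{theorem}\label{main}
A pair $(a,f)$ of real measurable functions is rigid whenever
\begin{equation}\label{condition}
\int_0^1\int_{-\pi}^\pi|a(x)|\,|f(\theta)|\min\{|a(x)|,|f(\theta)|\}\,d\theta\,dx<\infty.
\end{equation}
For $0<p,q\le\infty$, all real pairs in $L^p\times L^q$ are rigid if and only if $p\ge1$, $q\ge1$ and $p+q\ge3$.
\end{theorem}
\begin{proof}
For constant $f$, rigidity is \cite[Theorem 4.1]{Diag}. Otherwise, let $\serie D\sim_\lambda a$ be real and diagonal, and suppose that \eqref{sum} holds. By \eqref{product}, the sequences $\serie D$ and $\serie C$ add with joint distribution $\mu_a\otimes\mu_f$. Under \eqref{condition}, they commute asymptotically by Theorem \ref{moment}. Lemma \ref{sort} then shows that $\serie D$ is sortable.

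Suppose that $p,q\ge1$ and $p+q\ge3$. Put $p'=\min\{p,2\}$ and $q'=3-p'$, so that $1\le p'\le p$ and $1\le q'\le q$. The integrand of \eqref{condition} is at most $|a(x)|^{p'}|f(\theta)|^{q'}$, which is integrable.

If $p<1$, take $a(x)=\tan(\pi(x-\frac12))\in L^p$ and $f(\theta)=\cos\theta$ in the first part of Lemma \ref{cauchy}. If $q<1$, use its second part, where $a$ is bounded and $f\in L^q$. The remaining exponents are covered by Lemma \ref{three}.
\end{proof}

\begin{theorem}\label{bounded}
Let $a$ be real and measurable, and let $f$ be real and non-constant, with $|f|\le K$.
\begin{enumerate}
\item If $\liminf_{|s|\to\infty}s^2\mu_a([s-K,s+K])=0$, then $(a,f)$ is rigid.
\item Suppose that $\mu_a$ has a density $g$ that is nondecreasing to the left of some point and nonincreasing to its right. Then $(a,f)$ fails to be rigid if and only if $\mu_a\ge c\gamma$ for some $c>0$.
\end{enumerate}
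\end{theorem}
\begin{proof}
For the first statement, choose $\|C_n\|\le K$ and repeat the first paragraph of the previous proof, with Theorem \ref{window} in place of Theorem \ref{moment}.

One direction of the second statement is Lemma \ref{cauchy}. For the other, suppose that $(a,f)$ is not rigid. By the first statement and monotonicity, there is $c_1>0$ such that, for all large $x$,
\[
2Kg(x)\ge\mu_a([x,x+2K])\ge\frac{c_1}{x^2},\qquad2Kg(-x)\ge\mu_a([-x-2K,-x])\ge\frac{c_1}{x^2}.
\]
Monotonicity then bounds $g$ away from zero, a.e., on every compact interval. Hence $(1+x^2)g(x)$ has a positive essential infimum, that is, $\mu_a\ge c\gamma$ for some $c>0$.
\end{proof}

\end{document}
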